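# Fully Dynamic Non-monotone Submodular Maximization over p-Matchoids: From 4p to p + o(p)

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a non-negative submodular function over a $p$-matchoid of rank $k$ while elements are inserted and deleted. Banihashem, Goudarzi, Hajiaghayi, Jabbarzade and Monemizadeh maintain a ratio of about $4p+2$ with $\tilde O(k^4)$ queries per update. We obtain ratio $(\sqrt p+1)^2+1/\sqrt p+\epsilon$ with $\tilde O(k)$ expected queries per update, for fixed $p$ and $\epsilon$. On a ground set of size $n$, a second algorithm has ratio $p+O(L)$ with $n^{1/L}\,\mathrm{poly}(p,k,L)$ queries, for every integer $L\ge1$. For a single matroid, we lower the ratio from $5.83$ to $3.263$ with $\mathrm{poly}(k)\log n$ queries.

## 1 Introduction

A $p$-matchoid is a family of matroid constraints in which no element takes part in more than $p$ constraints. Examples include intersections of $p$ matroids and matchings in hypergraphs with edges of size at most $p$. Such constraints express overlapping quotas in summarization and recommendation. In these applications, penalties for redundancy make the objective non-monotone, and the available items change over time.

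Banihashem et al. [2025] gave a fully dynamic algorithm for this problem. Its ratio is $2p+2\sqrt{p(p+1)}+1+\epsilon$, and it makes $O(\epsilon^{-3}pk^4\log^2k)$ expected queries per update. Offline, sampled greedy has ratio $(p+1)^2/p$ [Feldman et al., 2017]. We remove the asymptotic factor of four between these guarantees and reduce the dependence on $k$ to nearly linear.

### 1.1 Our contribution and techniques

Let $v$ be the positive root of $pv^3+pv^2+v=1$, and put

$$\rho_p=\frac1{v^2(1-v^2)}\ \le\ (\sqrt p+1)^2+\frac1{\sqrt p}.$$

**Theorem 1.1 (Main Theorem).** *Let $0<\epsilon\le1$. Let $f$ be a non-negative submodular function on the $n$ elements of a $p$-matchoid of rank $k$. Against an oblivious adversary, there are fully dynamic algorithms with the following ratios and expected numbers of queries per update.*

*(a) Ratio $(1+\epsilon)\rho_p$, with $O(\epsilon^{-2}p^{3/2}k\log^3(k/\epsilon))$ queries.*

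*(b) For every integer $L\ge1$, ratio $(1+\epsilon)(1+1/p)(p+L)$, with $O(\epsilon^{-1}pk^2L^2n^{1/L}\log(kL))$ queries.*

With $\epsilon=1/p$, part (b) gives ratio $p+O(1/\gamma)$ with $n^\gamma\,\mathrm{poly}(p,k)$ queries for every fixed $0<\gamma\le1$. It also gives ratio $p+O(\log n)$ with $\mathrm{poly}(p,k,\log n)$ queries.

For one matroid we can do better. Let $a=1.146\ldots$ be the positive root of $\exp(a)=a+2$.

**Theorem 1.2.** *Under a matroid constraint, ratio $(1+\epsilon)\rho^*$ can be maintained with $\mathrm{poly}(k,1/\epsilon)\log n$ expected queries per update, where*

$$\rho^*=a+2+\frac1{4(a+1)}<3.263 .$$

**Proposition 1.3.** *If $f$ is monotone, the ratios in Theorem 1.1 improve to $(1+\epsilon)(\sqrt p+1)^2$ and $(1+\epsilon)(p+L)$.*

The following table omits $\epsilon$.

| | $p=1$ | $p=2$ | $p=3$ | $p=10$ |
|---|---|---|---|---|
| Banihashem et al. [2025] | 5.83 | 9.90 | 13.93 | 41.98 |
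| Theorem 1.1(a) | 4.81 | 6.40 | 7.93 | 17.59 |
| Theorem 1.2 | 3.27 | | | |

#### 1.1.1 Overview of our algorithm

We maintain a stack of elements that need not be independent. The stack assigns a price to every other element, and an element survives while its marginal gain exceeds a multiple of its price. Each level pushes one random survivor.

We cut the stack as soon as few survivors remain. Every element before the cut was drawn from a large set, so this part of the stack does almost no damage to the optimum, even when $f$ is non-monotone. The remaining survivors form a small pool, which we process offline by a sampled greedy algorithm that accounts for prices. A backward scan then extends the greedy set with stack elements.

#### 1.1.2 Comparison with prior dynamic and streaming algorithms

**Swaps vs. prices.** Banihashem et al. [2025] build on the swapping algorithm of Feldman et al. [2018]. They observe that their filter is not monotone across levels, which prevents the binary search of Banihashem et al. [2024]. Prices never decrease, so we can use that search.

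**Two matroids vs. many.** The stack comes from Paz and Schwartzman [2019] and, for submodular objectives, from Levin and Wajc [2021]. Our matroid labels are those of Garg, Jordan and Svensson [2023]. Their method for extracting a solution is specific to two matroids, so we prove an extraction lemma for arbitrary matchoids.

**Sampling the input vs. sampling the pool.** Banihashem et al. [2025] handle non-monotonicity by subsampling the whole input. In part (a) we subsample only the pool, adapting the analysis of Feldman et al. [2017]. Drawing from large sets and keeping a small residue is a device from deletion-robust optimization [Kazemi et al., 2018], also used by Wang and Cui [2026]. The stages in part (b) follow the sample-and-prune pattern of Kumar et al. [2015].

## 2 Related work

For general $p$-matchoids, we know of no published dynamic ratio better than that of Banihashem et al. [2025].

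The closest recent work is by Hajiaghayi, Mittal, Monemizadeh and Yang [2026], whose dynamic algorithms use polylogarithmically many queries. They obtain $(\sqrt p+1)^2+\epsilon$ for *monotone* hypergraph matching. Theorem 1.1(a) comes within $1/\sqrt p$ of this ratio for all matchoids and without monotonicity, at a higher query cost. For non-monotone matching they obtain $6.749$ in multigraphs, which $\rho_2$ improves, and $5.317$ in simple graphs, which it does not.

For a cardinality constraint, Banihashem et al. [2026] maintain a $0.277-\epsilon$ fraction of the non-monotone optimum with $\mathrm{poly}(k,1/\epsilon)$ queries. Theorem 1.2 gives $1/\rho^*=0.30649\ldots$ for every matroid.

The constant $0.30649\ldots$ was reached for insertion-only streams in [OSS, 2026, Theorem 13.14], using regret minimization after the pass. We claim neither the constant nor that idea. Our contribution in Theorem 1.2 is to attain the constant under deletions. Our proof also uses the fractional weight classes of Feldman et al. [2022] and the double-greedy hybrid argument of Buchbinder et al. [2015].

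## 3 Models and definitions

Let $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ be submodular, with $n=|\mathcal V|$. Write $\Delta(Z|A)=f(A\cup Z)-f(A)$.

**Matchoids.** We are given matroids $\mathcal M_j$ on sets $\mathcal V_j\subseteq\mathcal V$. Each element $e$ arrives with the list $J(e)=\{j:e\in\mathcal V_j\}$, which has size at most $p$. A set is *feasible* if its intersection with each $\mathcal V_j$ is independent in $\mathcal M_j$. We omit this intersection when working inside $\mathcal M_j$. Feasible sets have size at most $k$. Infeasible singletons are discarded on arrival.

**Oracle queries.** We count evaluations of $f$ and independence tests in the individual matroids. Logarithms in complexity bounds are at least one.

**Dynamic model.** The update sequence is fixed in advance and starts from the empty set. Let $V_t$ be the set present at time $t$, and let $OPT_t$ be the best value of a feasible subset of $V_t$. An algorithm has ratio $\rho$ if, at every time $t$, it holds a feasible $T_t\subseteq V_t$ with $\rho\,\mathbb E f(T_t)\ge OPT_t$.

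**Lemma 3.1.** *Suppose a random set $R$ omits each element of a fixed set $O$ with probability at most $\alpha$, and contains each other element with probability at most $\beta$. Then $\mathbb Ef(R)\ge(1-\alpha-\beta)f(O)$.*

*Proof.* Among distributions with given marginals, rounding all coordinates with one uniform threshold minimizes the expectation of a submodular function [Lovász, 1983]. That rounding returns $O$ with probability at least $1-\alpha-\beta$, and $f\ge0$. ∎

## 4 Offline and dynamic algorithms for p-matchoids

This section describes part (a). We first assume a known value $M$ with $OPT_t\le M<2OPT_t$. Appendix B removes this assumption. Set

$$\eta=\frac1{\lceil20/\epsilon\rceil},\quad \delta=\frac{\eta M}k,\quad N=\frac{2k}\eta,\quad c=\frac1{1-v},\quad q=v^2,\quad \bar c=\frac1{1-q},\quad \kappa=\frac{1-q}{pq}.$$

We work on $U=\{e\in V_t:\delta\le\Delta(e|\emptyset)\le M\}$.

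### 4.1 Offline algorithm

**Prices.** A stack is a sequence $e_1,e_2,\ldots$ with prefixes $A_i=\{e_1,\ldots,e_i\}$. Each stack element $e$ has a positive label $y_j(e)$ for every $j\in J(e)$. For $Z$ disjoint from $A_i$, define

$$W_{i,j}(Z)=\max\{y_j(I):I\subseteq A_i\cap\mathcal V_j,\ I\cup Z\text{ independent in }\mathcal M_j\}.$$

This is $-\infty$ if $Z$ is dependent. For feasible $Z$ and $e\notin A_i\cup Z$, put

$$\pi_{i,j}(e|Z)=W_{i,j}(Z)-W_{i,j}(Z+e),\qquad \Phi_{i,j}(Z)=W_{i,j}(\emptyset)-W_{i,j}(Z).$$

The *price* of $e$ is $\pi_i(e|Z)=\sum_j\pi_{i,j}(e|Z)$, and $\Phi_i=\sum_j\Phi_{i,j}$. We omit $Z$ when it is empty.

*Pushing* $e$ onto $A_{i-1}$ records its weight, gain and labels:

$$w(e)=\Delta(e|A_{i-1}),\qquad g(e)=w(e)-\pi_{i-1}(e),\qquad y_j(e)=\pi_{i-1,j}(e)+g(e).$$

We push only elements of positive gain.

**Filtering.** An element $e\in U\setminus A_i$ *passes the test* against $A_i$ if

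$$\Delta(e|A_i)\ge c\,\pi_i(e)+\delta. \tag{1}$$

Let $B_{i+1}$ be the set of these elements. Every element receives an independent uniform priority in $[0,1]$.

> **Algorithm 1**
>
> 1. **Levels.** For $i=1,\ldots,N$, as long as $B_i\neq\emptyset$, push the element $e_i\in B_i$ of least priority.
> 2. **Cut.** Let $s$ be the first index with $|B_{s+1}|\le N/\eta$. Set $A=A_s$ and $P=B_{s+1}$. If there is no such index, set $A=P=\emptyset$ and return $\emptyset$.
> 3. **Completion.** Start with $Z=\emptyset$ and all of $P$ undecided. The *score* of $e$ is $\Delta(e|A\cup Z)-\bar c\,\pi_s(e|Z)$. Scan the undecided elements once for each $\lambda=M,M/\kappa,M/\kappa^2,\ldots$, ending with the first $\lambda\le\delta$. An element with score at least $\lambda$ is *decided*: it joins $Z$ with probability $q$ and is otherwise discarded.
> 4. **Extraction.** Start with $T=Z$. For $i=s,\ldots,1$, add $e_i$ to $T$ if $\pi_{i-1,j}(e_i|T)<\bar y_j(e_i)$ for every $j\in J(e_i)$. Return $T$.

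Here $\bar y_j(e)$ is $y_j(e)$ rounded down to the grid $\{\delta(1+\eta v)^h:h=0,1,\ldots\}$. By (1), $g(e)\ge v\,w(e)$ and $\delta\le g(e)\le y_j(e)\le w(e)\le M$. Therefore

$$y_j(e)-\eta g(e)\le\bar y_j(e)\le y_j(e). \tag{2}$$

### 4.2 Insertion and deletion algorithms

For each element we store its *depth*, the last $i$ for which it belongs to $B_i$. To *rebuild from level $i$*, keep $A_{i-1}$ and scan $B_i$ by increasing priority. Push each element that passes the current test, unless the stack already has length $N$. Then find the depths of the scanned elements by binary search.

> **Algorithm 2**
>
> **Insert($u$).** Draw a priority and find the depth of $u$ by binary search. If $u$ now has the least priority in some $B_i$ with $i\le N$, rebuild from the first such level.
>
> **Delete($u$).** Remove $u$ from the survivor sets. If $u=e_i$, rebuild from level $i$.
>
> After either operation, rerun steps 2–4 of Algorithm 1.

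## 5 Analysis

We state the steps here and prove them in Appendix A. Appendices C and D prove Theorem 1.1(b) and Theorem 1.2.

**Step 1: Invariants.**

1. *Survivor:* $B_{i+1}$ consists of the elements that pass the test against $A_i$.
2. *Priority:* $e_i$ has the least priority in $B_i$.
3. *Terminator:* the stack has length $N$, or no element survives it.

**Step 2: Maintenance of invariants.** The next lemma needs only two properties of the test: its outcome is determined by the element and the ordered prefix, and failure against a prefix implies failure against its extensions.

**Lemma 5.1.** *Algorithm 2 preserves the invariants using $O(N\log N)$ expected tests per update. Each element belongs to $A$ with probability at most $\eta$.*

**Step 3: Query complexity.**

**Lemma 5.2.** *For any $M>0$, an update costs $O(\eta^{-2}p^{3/2}k\log^2(k/\eta))$ expected queries.*

**Step 4: Approximation guarantee.** Write $\pi=\pi_s$, $\Phi=\Phi_s$, and

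$$G=\sum_{e\in A}g(e),\qquad Y=\Delta(Z|A)-\Phi(Z).$$

The following lemmas apply to every stack built by pushes of positive gain.

**Lemma 5.3 (Extraction).** *Assume (2). For any feasible $Z$ disjoint from $A$, Extraction returns a feasible $T$ with*

$$f(T)\ge f(\emptyset)+(1-\eta)G+Y.$$

**Lemma 5.4 (Completion).** *Let $0<q\le1/2$ and $\delta\ge0$. Suppose that:*

- *every $e\in U\setminus(A\cup P)$ satisfies $\Delta(e|A)\le c\,\pi(e)+\delta$;*
- *each element is decided at a positive score that is at least $1/\kappa$ times the largest undecided score;*
- *at termination, all undecided scores are at most $\delta$.*

*Then $Z$ is feasible and $Y\ge0$. For each feasible $O\subseteq U$, taking expectation over the coins of Completion,*

$$f(A\cup O)\le\bar c\,f(A)+\max\{c,\bar c^{\,2}\}\,pG+\frac{\mathbb EY}{q(1-q)}+3k\delta. \tag{3}$$

## A Omitted proofs

### A.1 Parameters and prices

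The equation for $v$ gives $p=(1-v)/(v^2(1+v))$. Substitution yields

$$\kappa=(1+v)^2,\qquad cp+\frac{\bar c}v=\frac1{q(1-q)}=\rho_p=(\sqrt p+\sqrt{\bar c})^2. \tag{4}$$

The equation also gives $v+v^2\le1$. Hence $q\le1/2$ and $(1-v)(1+v)^2\ge1$. The latter is equivalent to $\bar c^{\,2}\le c$.

At $x=1/(2\sqrt p)$ we have $px^3+px^2+x\le7/8$, so $v\ge1/(2\sqrt p)$. Consequently

$$\rho_p-(\sqrt p+1)^2\le(\sqrt p+1)(\bar c-1)=\frac{\sqrt p+1}{p(1+v)^2}\le\frac1{\sqrt p}.$$

Let $X_{i,j}(\tau)=\{e\in A_i\cap\mathcal V_j:y_j(e)\ge\tau\}$, and let $r_j$ be the rank function of $\mathcal M_j$. For feasible $Z$, the matroid greedy algorithm gives

$$W_{i,j}(Z)=\int_0^\infty\big[r_j(X_{i,j}(\tau)\cup Z)-r_j(Z)\big]\,d\tau.$$

Thus, for $j\in J(e)$ and with $\sup\emptyset=0$,

$$\pi_{i,j}(e|Z)=\sup\{\tau>0: X_{i,j}(\tau)\cup Z\text{ spans }e\text{ in }\mathcal M_j\}. \tag{5}$$

In particular, prices are non-negative and nondecreasing in both $i$ and $Z$. So scores never increase, and an element that fails (1) fails against every extension of the stack.

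For $j\in J(e_i)$, distinguishing whether the maximizing set uses $e_i$ gives

$$W_{i,j}(Z)=W_{i-1,j}(Z)+\big(y_j(e_i)-\pi_{i-1,j}(e_i|Z)\big)^+. \tag{6}$$

For $Z=\emptyset$ the increment is $g(e_i)$. Therefore, if $O_1,O_2,A$ are disjoint and $O_1\cup O_2$ is feasible,

$$\sum_{o\in O_1}\pi(o)+\Phi(O_2)\le\Phi(O_1\cup O_2)\le\sum_jW_{s,j}(\emptyset)\le pG. \tag{7}$$

### A.2 Maintenance of invariants

*Proof of Lemma 5.1.* Since failure is permanent, a scan in priority order always pushes the survivor of least priority, and depths can be found by binary search. The executions with and without $u$ build the same stack until $u$ is pushed. Algorithm 2 rebuilds from exactly that level, so it preserves the invariants.

Condition on $e_1,\ldots,e_{i-1}$, which determine $B_i$. For every $h<i$ we have $B_i\subseteq B_h-e_h$. Permuting priorities within $B_i$ therefore preserves the conditioning event, so $e_i$ is uniform in $B_i$.

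Consider the execution in which $u$ is present. The update costs

$$O(\log N)\Big(1+\sum_{i\le N}\mathbf 1[e_i=u]\,|B_i|\Big)$$

tests, and each summand has expectation at most one.

Finally, $e\in A$ requires $e=e_i$ at a level with $|B_i|>N/\eta$. Summing over at most $N$ levels bounds the probability by $\eta$. ∎

### A.3 Query complexity

*Proof of Lemma 5.2.* For each prefix and matroid, store a basis of maximum total label, sorted by decreasing label. By (5), the price of $e$ in that matroid is the last label in the shortest initial segment spanning $e$, or zero if there is none. Binary search finds it with $O(\log N)$ queries. When $e$ is pushed, it replaces that last element, if there is one. The same method handles $Z$ by giving its elements infinite labels.

A test or score thus costs $O(p\log N)$ queries, and maintaining the levels costs $O(pN\log^2N)$ in expectation. Completion scans at most $N/\eta$ elements $O(\sqrt p\log(k/\eta))$ times, which is within the claimed bound.

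For Extraction, keep for each matroid $j$ and grid value $\tau\le M$ the greedy basis of $T\cup X_{i,j}(\tau)$. The greedy order is $T$ first, followed by the stack in its own order. By (5), $e_i$ belongs to the basis for $\tau=\bar y_j(e_i)$ exactly when $\pi_{i-1,j}(e_i|T)<\bar y_j(e_i)$.

Since $e_i$ comes last, removing it requires no replacement. If it then joins $T$, insert it after the old elements of $T$ and remove the last element of the circuit it closes, if any. This takes one binary search. Each grid value costs $O(pN+pk\log N)$ queries in total, and there are $O(\sqrt p\,\eta^{-1}\log(k/\eta))$ grid values. ∎

### A.4 Approximation guarantee

*Proof of Lemma 5.3.* An added element has finite price, so $T$ stays feasible. We show that processing $e=e_i$ and decreasing $i$ raises

$$w(T\setminus Z)-\Phi_i(T)$$

by at least $(1-\eta)g(e)$.

For $j\in J(e)$, let $\sigma_j=\pi_{i-1,j}(e|T)$. Monotonicity gives $\sigma_j\ge y_j(e)-g(e)$. By (6),

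$$\Phi_{i,j}(T)-\Phi_{i-1,j}(T)=g(e)-(y_j(e)-\sigma_j)^+\ge0.$$

The other matroids are unaffected.

If $e$ is skipped, then $\sigma_j\ge\bar y_j(e)$ for some $j$. By (2), the displayed difference for this $j$ is at least $(1-\eta)g(e)$.

If $e$ is added, then $\sigma_j<y_j(e)$ for all $j\in J(e)$. Hence

$$\Phi_{i-1,j}(T+e)=\Phi_{i-1,j}(T)+\sigma_j=\Phi_{i,j}(T)+\pi_{i-1,j}(e).$$

The net increase is $w(e)-\pi_{i-1}(e)=g(e)$.

Since $\Phi_0=0$ on feasible sets, the final set satisfies $w(T\setminus Z)\ge(1-\eta)G-\Phi(Z)$. Submodularity gives $f(T)\ge f(\emptyset)+w(T\setminus Z)+\Delta(Z|A)$, which proves the lemma. ∎

Write $\Phi(Q|Z)=\Phi(Z\cup Q)-\Phi(Z)$. We need the following form of the exchange property of valuated matroids.

**Lemma A.1.** *Let $A,Z,Q,\{z\}$ be disjoint, with $Z\cup Q$ and $Z+z$ feasible. There is $D\subseteq Q$ with $|D|\le p$ such that $(Z+z)\cup(Q\setminus D)$ is feasible and*

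$$\Phi(Q\setminus D\,|\,Z+z)+\sum_{o\in D}\pi(o|Z)\le\Phi(Q|Z).$$

*Proof.* For each matroid we find a set $D_j$ of size at most one that satisfies the corresponding inequality and independence condition. We suppress the index $s$. If $j\notin J(z)$, take $D_j=\emptyset$.

Otherwise let $\alpha=\pi_j(z|Z)$, and let $I$ attain $W_j(Z\cup Q)$. Suppose that $I\cup Z\cup Q+z$ is independent, or that its unique circuit $C$ contains an element of $I$ with label at most $\alpha$. Then $\pi_j(z|Z\cup Q)\le\alpha$, and $D_j=\emptyset$ works.

In the remaining case, some $o\in C\cap Q$ has $\pi_j(o|Z)\le\alpha$. If not, there would be a $\tau>\alpha$ for which $X_j(\tau)\cup Z$ spans $C-z$, and hence $z$, contradicting (5). Exchanging $o$ for $z$ shows that $W_j(Z\cup Q-o+z)\ge W_j(Z\cup Q)$. Thus

$$\Phi_j(Q-o\,|\,Z+z)\le\Phi_j(Q|Z)-\alpha,$$

and $D_j=\{o\}$ works.

By monotonicity of prices, each inequality remains true when $D_j$ is enlarged to $D=\bigcup_jD_j$. Sum over $j$. ∎

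*Proof of Lemma 5.4.* A positive score implies a finite price, so $Z$ is feasible. Let $\Gamma$ be the sum of the scores at which elements joined $Z$. Then

$$\Delta(Z|A)=\Gamma+\bar c\,\Phi(Z),\qquad Y=\Gamma+q\bar c\,\Phi(Z)\ge0. \tag{8}$$

Let $O_1=O\setminus(A\cup P)$ and $O_2=O\cap P$. For the analysis, maintain a set $Q$ of undecided elements with $Z\cup Q$ feasible. Initially $Q=O_2$. When $z$ is decided, proceed as follows.

- If $z\in Q$ joins $Z$, move it from $Q$ to $Z$.
- If $z\in Q$ is discarded, *retire* it from $Q$.
- If $z\notin Q$ joins $Z$, first retire the set $D$ given by Lemma A.1.

At termination, retire the rest of $Q$.

For a retired element $o$, let $Z_o$ be the value of $Z$ at its retirement. Let its *charge* $\chi(o)$ be the positive part of its score at that moment. For the final $Z$,

$$\Delta(o|A\cup Z)\le\bar c\,\pi(o|Z_o)+\chi(o). \tag{9}$$

This also holds if $o$ later joins $Z$, since the left side is then zero.

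The non-negative quantity $\Phi(Q|Z)$ never increases from one decision to the next. Each step lowers it by at least the prices of the elements retired in that step. Hence $\sum_o\pi(o|Z_o)\le\Phi(O_2)$.

Consider a decision at score $\sigma$, conditioned on the past. If $z\in Q$, the expected charge is $(1-q)\sigma$. Otherwise it is at most $qp\kappa\sigma=(1-q)\sigma$. In both cases $\Gamma$ grows by $q\sigma$ in expectation. Including the final retirements,

$$\mathbb E\sum_o\chi(o)\le\frac{1-q}q\,\mathbb E\Gamma+k\delta.$$

Each element joins $Z$ with probability at most $q$. Lemma 3.1, submodularity, (8) and (9) now give

$$(1-q)f(A\cup O_2)\le\mathbb Ef(A\cup Z\cup O_2)\le f(A)+\frac{\mathbb EY}q+\bar c\,\Phi(O_2)+k\delta.$$

The first hypothesis of the lemma gives

$$f(A\cup O)\le f(A\cup O_2)+c\sum_{o\in O_1}\pi(o)+k\delta.$$

Combining these inequalities with (7) and $\bar c\le2$ proves (3). ∎

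*Proof of Theorem 1.1(a), given $M$.* Apply Lemma 5.3 to any prefix $A_i$ with $Z=\emptyset$. Since gains are at least $\delta$, it gives $(1-\eta)i\delta\le M$, so $i<N$. The stack therefore ends with no survivors, and the cut exists.

The first hypothesis of Lemma 5.4 follows from (1). Scores start at most $M$ and never increase, so during the scan at $\lambda$ all undecided scores are at most $\kappa\lambda$. After the last scan they are below $\delta$. Thus the other hypotheses hold too.

Let $O$ be the intersection of an optimal set with $U$. Every omitted element has $\Delta(e|\emptyset)<\delta$, so $f(O)\ge OPT_t-\eta M$. Lemmas 3.1 and 5.1 give

$$\mathbb Ef(A\cup O)\ge(1-3\eta)OPT_t.$$

Substitute $f(A)\le f(\emptyset)+G/v$ into (3). Using (4), $\bar c^{\,2}\le c$ and Lemma 5.3,

$$(1-9\eta)OPT_t\le\rho_p\,\mathbb E[f(\emptyset)+G+Y]\le\frac{\rho_p}{1-\eta}\,\mathbb Ef(T).$$

Since $\eta\le\epsilon/20$, the ratio is at most $(1+\epsilon)\rho_p$. ∎

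## B Removing the known optimum assumption

Maintain one run for each $M\in\{2^i:i\in\mathbb Z\}$, creating it when it first receives an element. An element $e$ belongs only to the runs with

$$\Delta(e|\emptyset)\le M\le k\Delta(e|\emptyset)/\eta.$$

An update therefore touches $O(\log(k/\eta))$ runs, and Lemma 5.2 gives the query bound of Theorem 1.1(a).

Each run stores its output and the value of that output. We report the best stored set, with $\emptyset$ as an additional candidate. If $OPT_t>0$, the run with $OPT_t\le M<2OPT_t$ is determined by the update sequence alone. Its stored output is distributed as the output of Algorithm 1 on its current set $U$, so the guarantee applies. The case $OPT_t=0$ is trivial. ∎

## C The trade-off: proof of Theorem 1.1(b)

In part (a), the multiplier $c$ keeps $f(A)$ small. Here we instead build $A$ from $L-1$ feasible sets. No guess of the optimum is needed. Keep $\eta$, and use

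$$U=V_t,\qquad c=1,\qquad\delta=0,\qquad q=\frac1{p+1},\qquad\bar y_j=y_j.$$

Then $\bar c=1+1/p$ and $\kappa=1$.

**Stages.** The *residual* of $e$ against $A_i$ is $\Delta(e|A_i)-\pi_i(e)$. For each stage $\ell=1,\ldots,L-1$, every element has an independent coin with heads probability

$$\xi_\ell=\frac\eta L\,n^{\ell/L-1}.$$

Stage $\ell$ receives a set $U_\ell$, where $U_1=U$, and extends the current stack. It repeatedly selects the unprocessed element of largest positive residual, breaking ties by a fixed order. On heads it pushes the element, and on tails it passes the element to $U_{\ell+1}$. It ends when no unprocessed element has positive residual.

Let $A^\ell$ be the set pushed in stage $\ell$. Put $A=\bigcup_\ell A^\ell$ and $P=U_L$. Run Completion, always deciding an element of largest positive score, and then run Extraction. Return the best set $T^*$ among $T,A^1,\ldots,A^{L-1}$.

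**Lemma C.1.** *Every $A^\ell$ is feasible.*

*Proof.* Let $e_i,e_h\in A^\ell$ with $i<h$, and let $j\in J(e_h)$. Marginal gains decrease and prices increase along the stack. Hence the residual of $e_h$ against $A_{i-1}$ is at least $y_j(e_h)-\pi_{i-1,j}(e_h)$. By the greedy choice, that residual is at most $g(e_i)$. Thus

$$\pi_{i-1,j}(e_h)\ge y_j(e_h)-g(e_i). \tag{10}$$

Suppose $A^\ell$ contains a circuit $C$ of $\mathcal M_j$. Choose $e_i\in C$ of least label, taking the latest in case of a tie. Put

$$\alpha=\pi_{i-1,j}(e_i)=y_j(e_i)-g(e_i).$$

Earlier elements of $C$ have labels above $\alpha$. Later elements have labels strictly above $y_j(e_i)$, so their prices $\pi_{i-1,j}$ exceed $\alpha$ by (10). For some $\tau>\alpha$, the set $X_{i-1,j}(\tau)$ therefore spans $C-e_i$, and hence $e_i$. This contradicts (5). ∎

**Approximation guarantee.** By submodularity and Lemma C.1, $w(A^\ell)\le f(A^\ell)\le f(T^*)$. So $f(A)\le f(\emptyset)+(L-1)f(T^*)$.

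Elements outside $A\cup P$ have non-positive residual, so Lemma 5.4 applies. Each element belongs to $A$ with probability at most $\sum_\ell\xi_\ell\le\eta$. Moreover,

$$\bar c^{\,2}p=\frac1{q(1-q)}=\bar c\,(p+1).$$

For an optimal set $O$, Lemmas 3.1, 5.3 and 5.4 give

$$(1-\eta)OPT_t\le\bar c\,(L-1)\,\mathbb Ef(T^*)+\bar c\,(p+1)\,\mathbb E[f(\emptyset)+G+Y]\le\frac{\bar c\,(p+L)}{1-\eta}\,\mathbb Ef(T^*).$$

This is the claimed ratio.

**Updates.** Follow the updated element $u$ through the stages. If its coin at the current stage is heads, recompute this stage and all later ones. If it is tails, $u$ affects neither the pushes nor the fate of any other element in this stage. Evaluating its residual at the at most $k+1$ prefixes of the stage then determines whether it passes to the next stage. Finally, rerun Completion and Extraction.

Each selection in stage $\ell$ is a push with conditional probability $\xi_\ell$, and Lemma C.1 allows at most $k$ pushes. Hence $\mathbb E|U_{\ell+1}|\le k/\xi_\ell$. Together with $|U_1|\le n$, this gives

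$$\xi_\ell\,\mathbb E|U_\ell|\le kn^{1/L},\qquad \mathbb E|P|\le kLn^{1/L}/\eta.$$

Residuals change only at pushes, so recomputing from stage $\ell$ takes $O(kL|U_\ell|)$ evaluations. The stage-$\ell$ coin of $u$ is independent of $U_\ell$. The stages therefore cost $O(k^2L^2n^{1/L})$ expected evaluations, and Completion costs $O(k|P|)$ evaluations. Each evaluation uses $O(p\log(kL))$ queries.

Extraction needs at most $pkL$ span tests. Each takes $O(kL)$ queries by building a basis directly. These bounds prove part (b). ∎

*Proof of Proposition 1.3.* Let $f$ be monotone, and use an empty pool. In Algorithm 1, keep the whole stack and replace $v$ by $1/(\sqrt p+1)$. By (1) and (7),

$$f(O)\le f(A)+cpG+k\delta\le f(\emptyset)+(\sqrt p+1)^2G+\eta M.$$

In the staged algorithm, replace Completion by an $L$-th stage in which every coin is heads, and include $A^L$ among the candidates. Then

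$$f(O)\le f(A)+pG\le Lf(T^*)+pG.$$

Lemma 5.3 finishes both cases, and the query bounds are unchanged. ∎

## D A single matroid: proof of Theorem 1.2

Let $F(x)$ be the expected value of $f$ on a set containing each $e$ independently with probability $x_e$. Its partial derivatives are nonincreasing in $x$. Let $\mathcal P$ be the independence polytope of the matroid $\mathcal M$. We use three published facts.

1. A point $x\in\mathcal P$ can be rounded to an independent set of expected value at least $F(x)$. The number of queries is polynomial in the support size [Vondrák, 2013].
2. Euclidean projection onto a polymatroid, such as the intersection of $\mathcal P$ with a box $[0,u]$, takes polynomially many queries [Groenevelt, 1991].
3. On a convex set of diameter $d_0$, with arbitrary vectors $g_r$ of norm at most $g_0$, projected online gradient ascent produces points $z_r$ with $\sum_{r\le R}\langle g_r,z-z_r\rangle=O(d_0g_0\sqrt R)$ for every $z$ in the set [Zinkevich, 2003].

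Put $\theta=a+1$ and $b=1-\exp(-a)$. Then

$$\rho^*=1+\theta+\frac1{4\theta},\qquad(1+\theta)b=1+a.$$

Use $M,\delta,U$ as in Section 4. Take $\eta=\Theta(\epsilon)$ sufficiently small, with $1/\eta$ an integer. As before, we analyze the run with $OPT_t\le M<2OPT_t$.

### D.1 Fractional levels

The stack now determines a vector $x$, initially zero, and independent classes $I_0,I_1,\ldots$, initially empty. Put $\tau_h=\delta\exp(a\eta h)$. Let $h(e)$ be the least $h$ for which $I_h+e$ is independent.

Each element $e$ has its own independent uniform vectors $u^1,\ldots,u^K\in[0,1]^{\mathcal V}$, generated lazily. It uses the estimate

$$\hat\partial_e(x)=\frac1K\sum_{r=1}^K\Delta\big(e\,\big|\,\{e':u^r_{e'}<x_{e'}\}\big).$$

Replace test (1) by $\hat\partial_e(x)\ge\tau_{h(e)}$. Pushing $e$ adds it to $I_h$, where $h=h(e)$, and sets

$$x_e=\eta\tau_h/\hat\partial_e(x)\le\eta.$$

For fixed samples, failure of this test is permanent. Estimates are at most $M$, so the stack is always shorter than some $N=O(k\eta^{-1}\log(k/\eta))$. Use this $N$ for the levels and the cut. Lemma 5.1 applies after conditioning on the samples.

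A stack prefix not containing $e$ is also a prefix of the execution on $U-e$, which is independent of the samples of $e$. Every sampled marginal lies in $[-(N+1)M,M]$. Apply Hoeffding's inequality and a union bound over all elements and all such prefixes. With $K=\mathrm{poly}(k,1/\eta)\log n$, all these estimates are within $\eta\delta$ of the true derivatives, except with probability $\eta/(N+k+1)$. Assume this accuracy event until the last paragraph.

From now on, $x$ and $I_h$ refer to the cut stack $A$. Define $O,O_1,O_2$ as in Appendix A.4, and set

$$\Omega=F(x+\mathbf 1_{O_1\cup O_2}),\qquad n_h=|O_1\cap\operatorname{span}(I_h)|,$$

$$H=\eta\sum_h\tau_h|I_h|,\qquad H_1=\eta\sum_h\tau_hn_h\le H.$$

Pushing an element of class $h$ increases $F$ by an amount in $(1\pm\eta)\eta\tau_h$. Hence

$$F(x)\le f(\emptyset)+(1+\eta)H. \tag{11}$$

Each $o\in O_1$ fails the test and is spanned by $I_h$ for all $h<h(o)$. Writing $\tau_{h(o)}$ as a telescoping sum gives

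$$\sum_{o\in O_1}\partial_oF(x)\le2k\delta+\sum_h(\tau_{h+1}-\tau_h)n_h\le2\eta M+(a+O(\eta))H_1. \tag{12}$$

### D.2 A feasible base point

For each residue $\ell$ modulo $1/\eta$, build an independent set $S_\ell$ greedily from the classes $h\equiv\ell$, taking higher classes first. Let $S=\bigcup_\ell S_\ell$, and let $\bar x$ be $x$ restricted to $S$. Since $\bar x\le\eta\sum_\ell\mathbf 1_{S_\ell}$, we have $\bar x\in\mathcal P$.

For $e\in S$, let $w_e$ be $\partial_eF$ evaluated at the restriction of $\bar x$ to elements pushed before $e$. Set $w_e=0$ elsewhere. In this appendix, put

$$G=\langle w,\bar x\rangle=F(\bar x)-f(\emptyset).$$

An element of $S$ in class $h$ satisfies $w_ex_e\ge(1-\eta)\eta\tau_h$.

Suppose that $S'_\ell\subseteq S_\ell$ has at least $m_h$ elements of class at least $h$, for every $\ell$ and every $h\equiv\ell$. Since $\tau_{h'}\ge b\sum_{h\le h',\,h\equiv h'}\tau_h$,

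$$\sum_\ell\sum_{e\in S'_\ell}w_ex_e\ge(1-\eta)\,b\,\eta\sum_h\tau_hm_h. \tag{13}$$

Taking $S'_\ell=S_\ell$ and $m_h=|I_h|$ gives $G\ge(1-\eta)bH$. Fact 1 implies $G\le M$, so $H=O(M)$.

Next choose $S'_\ell$ greedily from $S_\ell$ in the contraction $\mathcal M/O_2$, again taking higher classes first. For $h\equiv\ell$, the elements of $S_\ell$ in classes at least $h$ span $I_h$. They therefore span $n_h$ elements of $O_1$, and these are independent in $\mathcal M/O_2$. So (13) applies with $m_h=n_h$.

Let $z^*$ be $\mathbf 1_{O_2}$ plus the restriction of $\bar x$ to $\bigcup_\ell S'_\ell$. It is dominated by $\eta\sum_\ell\mathbf 1_{O_2\cup S'_\ell}$, so it lies in

$$\mathcal K=\{z\in\mathcal P:z\le\bar x+\mathbf 1_P\}.$$

By (13), $\langle w,z^*\rangle\ge(1-\eta)bH_1$.

Define the non-negative submodular function $\psi(Z)=F(\bar x+\mathbf 1_Z)$ on $P$. Submodularity, (11) and (12) give

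$$\psi(O_2)\ge F(\bar x)+F(x+\mathbf 1_{O_2})-F(x)\ge\Omega+G-H-aH_1-O(\eta M). \tag{14}$$

### D.3 Completion

Let $\Psi$ be the multilinear extension of $\psi$. Given $z\in[0,1]^P$, put

$$d_e=\frac{z_e}{\theta+z_e},\qquad\phi_e=\frac{z_e(1-z_e)}\theta.$$

Number the elements of $P$ by nondecreasing $\phi_e$. Let $l^i$ and $u^i$ agree with $d$ in the first $i$ coordinates. Their other coordinates are $0$ and $1$, respectively. Define

$$\alpha_i=\partial_i\Psi(l^{i-1}),\qquad\beta_i=\partial_i\Psi(u^{i-1}),\qquad\Upsilon_i(z)=(1-d_i)\alpha_i+d_i\beta_i.$$

The next inequality supplies the comparison needed for regret minimization, in the spirit of [OSS, 2026].

**Lemma D.1.** *For every $Q\subseteq P$,*

$$\rho^*\Psi(d)\ge\psi(Q)+\theta\psi(\emptyset)-\langle\Upsilon(z),\mathbf 1_Q-z\rangle.$$

*Proof.* Write $o=\mathbf 1_Q$. Let $m^i$ agree with $d$ in the first $i$ coordinates and with $o$ elsewhere. Since $\beta_i\le\partial_i\Psi(m^{i-1})\le\alpha_i$,

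$$\begin{aligned}
\Psi(m^{i-1})-\Psi(m^i)&\le o_i(1-d_i)\alpha_i-(1-o_i)d_i\beta_i\\
&=(o_i-z_i)\Upsilon_i+\theta d_i\alpha_i-\phi_i(1-d_i)\beta_i\\
&=(o_i-z_i)\Upsilon_i+\theta[\Psi(l^i)-\Psi(l^{i-1})]+\phi_i[\Psi(u^i)-\Psi(u^{i-1})].
\end{aligned}$$

The first equality uses $z_i(1-d_i)=\theta d_i$ and $(1-z_i)d_i=\phi_i(1-d_i)$.

Sum over $i$. The $\phi_i$ are nondecreasing and lie in $[0,1/(4\theta)]$, and $\Psi\ge0$. Summation by parts therefore bounds the sum of the last terms by $\Psi(d)/(4\theta)$. The other differences of $\Psi$ telescope, giving the claim. ∎

For $z\in\mathcal K$, compute $d$ and $\Upsilon$ from its pool coordinates and extend both by zero. Define

$$\hat z=d+x',\qquad x'=(1-1/\theta)\bar x+z|_S/\theta.$$

Since $\hat z\le(1-1/\theta)\bar x+z/\theta$, we have $\hat z\in\mathcal P$. Since $x'\le\bar x$, submodularity gives

$$F(\hat z)\ge f(\emptyset)+\langle w,x'\rangle+\Psi(d)-F(\bar x)=\Psi(d)-\frac{G-\langle w,z\rangle}\theta.$$

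Put $\omega=\rho^*/\theta$. Apply Lemma D.1 with $Q=O_2$, and use $\psi(\emptyset)\ge G$ and (14):

$$\begin{aligned}
\rho^*F(\hat z)+\langle\Upsilon(z)+\omega w,\,z^*-z\rangle
&\ge\psi(O_2)+(\theta-\omega)G+\omega\langle w,z^*\rangle\\
&\ge\Omega+(1+\theta-\omega)G-H-(a-\omega b)H_1-O(\eta M).
\end{aligned}$$

Here $\omega<1.53<1+\theta$ and $\omega b<1.04<a$. Substitute $G\ge(1-\eta)bH$ and $H_1\le H$. Up to $O(\eta)$, the coefficient of $H$ becomes $(1+\theta)b-1-a=0$. Thus every $z\in\mathcal K$ satisfies

$$\rho^*F(\hat z)\ge\Omega-\langle\Upsilon(z)+\omega w,\,z^*-z\rangle-O(\eta M). \tag{15}$$

After each update, run projected online gradient ascent on $\mathcal K$ with fresh unbiased estimates of $\Upsilon(z)+\omega w$. Let $\nu=1+|S|+|P|=O(N/\eta)$. Each coordinate combines at most two derivatives of $F$. It can therefore be estimated with $O(1)$ queries by a value of magnitude $O(\nu M)$.

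The diameter of $\mathcal K$ is at most $\sqrt{2k}$, and $z^*$ is fixed given the stack and the pool. By Fact 3, after $O(k\nu^3/\eta^2)$ iterations, the inner product in (15) has expected average at most $\eta M$. Choose a uniformly random iterate $z$ and round $\hat z$ by Fact 1. Conditioned on the levels, the output satisfies $\rho^*\mathbb Ef(T)\ge\Omega-O(\eta M)$.

Finally, each element belongs to $A$ with probability at most $\eta$. Lemma 3.1 therefore gives $\mathbb E\Omega\ge(1-2\eta)f(O)$ unconditionally. Since $\Omega\le(N+k+1)M$, failure of the accuracy event costs at most $\eta M$. Hence

$$\rho^*\,\mathbb Ef(T)\ge(1-O(\eta))OPT_t.$$

Feasibility and the query bounds hold in every run, whether or not the estimates are accurate. The levels use $\mathrm{poly}(k,1/\eta)\log n$ expected queries per update, and Completion uses $\mathrm{poly}(k,1/\eta)$. The parallel runs of Appendix B complete the proof. ∎
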